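# Measuring Calibration Without Fresh Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Ciosek et al. (2026a) certify the $L_1$ calibration error of a binary classifier after adding fresh noise to each of its outputs. We determine the cost of such a certificate when noise of size $h$ is instead drawn once and added to the last-layer weights, so that the deployed classifier is deterministic. First, we construct an upper bound that is valid for every data distribution. With $n$ labels, $m$ unlabeled inputs, logits stored on $M$ levels and features that spread in $d$ dimensions, it exceeds the true error by order
$$(nh\log n)^{-\frac{d-1}{2d}}+\sqrt M/m .$$
Second, we prove that both terms are optimal, including the logarithm, when the perturbation moves the scores by at most a small multiple of the first term.

## 1 Introduction

The calibration error of a classifier with real-valued scores cannot be certified from data without assumptions (Gupta et al., 2020; Lee et al., 2023). Ciosek et al. (2026a) get around this by changing the classifier. They add noise of scale $h$ to each score, show that the calibration function becomes smooth, and derive a bound whose gap decays like $n^{-1/3}$. Ciosek et al. (2026b) improve the rate at fixed $h$ to $n^{-1/2}$, up to logarithms.

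Both results need new noise at every query, so the same input receives different scores on different occasions. A user who cannot accept this is advised to assume bounded variation, which cannot be checked from data. We ask how much of the perturbation method survives if the noise is drawn only once. The answer involves two resources that play no role with fresh noise: numerical precision and unlabeled data.

**Contributions.**

1. **A distribution-free certificate for a deterministic classifier.** We perturb the last-layer weights once and keep them fixed. Miscalibration at fine scales is then controlled by how often two inputs nearly coincide, and this can be certified without labels. The resulting bound adapts to the dimension of the features.
2. **Matching lower bounds.** For small perturbations, no certificate needs fewer labels, and no other law of weight noise helps. Moreover, every deterministic classifier whose scores tie with probability $O(1/M)$ needs order $\sqrt M/\varepsilon$ inputs to be certified to level $\varepsilon$ when labels are noisy.

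## 2 Preliminaries

**Classifier.** Let $X\in\mathbb R^D$ be the last-layer features, $Y\in\{0,1\}$ the label, $w$ the trained weights and $\varphi:\mathbb R\to[0,1]$ a strictly increasing link. Logits are stored in fixed point. After rescaling, their range $[-2,2)$ is divided into $M$ *cells* of width $\tau=4/M$, where $M$ is a power of two. There are also two unbounded overflow cells. We write $[z]$ for $\tau\lfloor z/\tau\rfloor$ clipped to $[-2-\tau,2]$.

**Frozen Perturbation.** Draw $G\sim N(0,I_D)$ and $U\sim\mathrm{Unif}[0,\tau]$ once, independently of each other and of the data. The deployed score $S$ is given by
$$W=w+hG,\qquad Z=\langle W,X\rangle+U,\qquad S=\varphi([Z]).$$
The logit of an input $x$ moves by a Gaussian of standard deviation $h\|x\|$, plus at most $\tau$. With one-hot features, this amounts to drawing logit noise once per input and storing it.

**Datasets.** We have $n$ labeled examples and $m\ge n$ further unlabeled inputs, all independent draws from an unknown distribution $P$. An independent copy of $X$ is denoted by $X'$.

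**Main Objective.** Let $s_I$ be the score on cell $I$. For the realized $(W,U)$, we want to bound
$$\boxed{\ \mathrm{CE}=\mathbb E\big|S-\mathbb E[Y\mid S]\big|=\sum_I\big|\mathbb E[(Y-s_I)1_I(Z)]\big|.\ }$$
A *certificate* is a statistic $\overline C$ with $\Pr(\mathrm{CE}\le\overline C)\ge1-\delta$ for **every** $P$. The probability covers the data and the single draw of $(W,U)$. Its *gap* on a class of distributions is the least $g$ such that $\Pr(\overline C\le \mathrm{CE}+g)\ge1-\delta$ throughout the class.

## 3 Structure of Results

**Validity vs Tightness.** Validity needs no assumptions, while tightness depends on the features. Let $\mathcal P(d,A)$ contain the distributions with
$$\Pr\big(|\langle w,X-X'\rangle|\le t,\ \|X-X'\|\le u\big)\le A\,t\,u^{d-1}\quad\text{for all }t,u>0 .$$
This holds for some $A$ if $w\neq0$ and the projection of $X$ onto a $d$-dimensional subspace containing $w$ has a bounded density. The law of $Y$ given $X$ is unrestricted.

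**Conventions.** Fix an integer $k\ge2$, the largest dimension to which we adapt. Throughout, $n^{-1/(4k)}\le\delta\le1/2$, and $n$ exceeds a constant depending only on $k$ and, where it appears, $A$. The generic constant $C$ depends on the same quantities, and never on $D$.

**Theorem 1 (Optimal Gap).** *Let $2\le d\le k$ be an integer, $A\ge2^d$, $M\ge n$ and $n^{-1/2}\le h\le1/(16d)$. Put*
$$\varepsilon=\delta^{-\frac1{2d}}\,(nh\log n)^{-\frac{d-1}{2d}} .$$

*(a) For all $D$, $w$ and $\varphi$ there is a certificate, not depending on $d$ or $A$, whose gap on $\mathcal P(d,A)$ is at most*
$$C\Big(\varepsilon+\frac{\log(1/\delta)}{\sqrt\delta}\cdot\frac{\sqrt M}{m}\Big).$$

*(b) There are $c,c',\delta_0>0$, depending only on $d$, with the following property. Let $D=d$, $w=e_1$ and $\delta\le\delta_0$. Let $\varphi$ be $L$-Lipschitz with $\varphi([0,1])\subset[\frac14,\frac34]$, and suppose that $Lh\le c\varepsilon$. Then every certificate has gap on $\mathcal P(d,A)$ at least*
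$$c'\big(\varepsilon+\min\{1,\sqrt M/m\}\big).$$

For fixed $\delta$ the bounds match, and the label term is also sharp in $\delta$. The condition $Lh\le c\varepsilon$ says that the perturbation moves the scores by less than the accuracy sought. It covers the logistic link whenever $h\le4c\varepsilon$. For every $h$ in the stated range it also covers a logistic link at high enough temperature, so the worst case over links is settled throughout.

**Interpretation.** The label exponent is $1/3$ at $d=3$ and increases to $1/2$ with $d$. Without a perturbation, the gap is at least of order $1/\log n$ whenever $M\ge n$, even with unlimited unlabeled data (Section 5).

**Main Proof Technique.** For the upper bound, we compare CE with a smoothed version and use unlabeled data to decide how much smoothing is safe. For the lower bound, the difficulty is that the distribution must be chosen before $W$ is drawn. We hide hard one-dimensional problems in many directions at once.

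Both arguments work at the scale $b_0=(\delta h^{d-1}/(n\log n))^{1/d}$. Under the hypotheses of Theorem 1,
$$\varepsilon^2=\frac1{nb_0\log n},\qquad (b_0/h)^{d-1}=\delta\varepsilon^2,\qquad n^{-7/8}\le b_0\le n^{-1/k}.\tag{1}$$
In particular $\varepsilon\le n^{-1/16}$, $b_0\le h$ and $\tau/b_0\to0$.

## 4 Measuring Calibration Under a Frozen Perturbation

**Smoothed Error.** Fix a bounded kernel $K$ on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,k-1$. Put $K_b=b^{-1}K(\cdot/b)$. Define $\mathrm{CE}_b$ by replacing $1_I$ with $K_b*1_I$ in the formula for CE, for the $M$ bounded cells only.

**Collision Energy.** Define
$$\rho^2=\langle w,x-x'\rangle^2+h^2\|x-x'\|^2,\qquad \Gamma_b(x,x')=\frac{(1+\rho^2/b^2)^{-k}}{\sqrt{\tau^2+\rho^2}},\qquad \mathcal E(b)=\mathbb E\,\Gamma_b(X,X').$$
The energy $\mathcal E(b)$ is a weighted count of pairs that the perturbation fails to separate at scale $b$. It involves neither the labels nor the draw $(W,U)$. The next two lemmas are proved in Appendix A.

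**Lemma 1 (Smoothing Error).** *For every $P$ and every $b\ge\tau$, we have $\mathbb E_{W,U}(\mathrm{CE}-\mathrm{CE}_b)^2\le C\,\mathcal E(b)$.*

Let $B$ be the least odd integer with $B\ge8\log(4/\delta)$. Split the unlabeled inputs into $B$ groups of size $q=\lfloor m/B\rfloor$. In each group, average $\Gamma_b$ over pairs of distinct indices, and let $\hat{\mathcal E}(b)$ be the median of these averages.

**Lemma 2 (Certifying the Energy).** *For every $P$ and $b$, we have $\Pr(\hat{\mathcal E}(b)>4\mathcal E(b))\le\delta/4$. If $\mathcal E(b)\ge10^4/(\tau q^2)$, then also $\Pr(\hat{\mathcal E}(b)\le\mathcal E(b)/2)\le\delta/4$.*

**Using the Labels.** Call $b$ a *candidate* if it is a power of two and $\max\{\tau,(\log n)^2/n\}\le b\le n^{-1/k}$. Appendix B constructs the following estimator.

**Lemma 3 (Estimating the Smoothed Error).** *For each candidate $b$ there is an estimator $\hat C_b$, computed from the labeled sample, such that for every $P$ and $(W,U)$, with probability at least $1-\delta/4$,*
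$$|\hat C_b-\mathrm{CE}_b|\le C(nb\log n)^{-1/2}.$$

**Bounding the Calibration Error.** Put
$$\Delta(b)^2=\frac1{nb\log n}+\frac{10^4}{\delta\tau q^2}.$$
Accept a candidate $b$ if $\hat{\mathcal E}(b)\le\delta\Delta(b)^2$, and let $\hat b$ be the largest accepted candidate. Report
$$\overline C=\hat C_{\hat b}+C_0\Delta(\hat b),$$
where $C_0$ is a large constant depending only on $k$. If nothing is accepted, report $\overline C=1$.

**Proposition 1 (CE Upper Bound Under a Frozen Perturbation).** *The statistic $\overline C$ is a certificate. Moreover, for every $P$ and every candidate $b$ with $4\mathcal E(b)\le\delta\Delta(b)^2$, with probability at least $1-\delta$,*
$$\mathrm{CE}\le\overline C\le\mathrm{CE}+2C_0\Delta(b).$$

*Proof.* Let $b^\circ$ be the smallest candidate with $\mathcal E(b^\circ)>2\delta\Delta(b^\circ)^2$, if there is one. By Lemma 2, it is rejected with probability at least $1-\delta/4$. Since $\hat{\mathcal E}$ is nondecreasing and $\Delta$ is decreasing, all larger candidates are then rejected too. On this event, either nothing is accepted or $\mathcal E(\hat b)\le2\delta\Delta(\hat b)^2$.

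The bandwidth $\hat b$ is independent of $(W,U)$ and of the labeled sample. By Lemma 1 and Markov's inequality, $(\mathrm{CE}-\mathrm{CE}_{\hat b})^2\le4C\mathcal E(\hat b)/\delta$ with probability at least $1-\delta/4$. Combine this with Lemma 3. With probability at least $1-3\delta/4$, either nothing is accepted or $|\hat C_{\hat b}-\mathrm{CE}|\le C_0\Delta(\hat b)$. This proves validity.

Finally, by Lemma 2 the given $b$ is accepted with probability at least $1-\delta/4$, and then $\Delta(\hat b)\le\Delta(b)$. ∎

*Proof of Theorem 1(a).* On $\mathcal P(d,A)$ we have $\Pr(\rho\le t)\le At(t/h)^{d-1}$. Also $\Gamma_b\le\rho^{-1}\min\{1,(b/\rho)^{2k}\}$. Summing over the shells $2^{i-1}b<\rho\le2^ib$, $i\in\mathbb Z$, gives $\mathcal E(b)\le C(b/h)^{d-1}$.

By (1), there is a candidate $b\le b_0$, within a constant factor of $b_0$, with $4\mathcal E(b)\le\delta\varepsilon^2\le\delta\Delta(b)^2$. Apply Proposition 1 with this $b$. ∎

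## 5 How Many Labels Are Needed

**Proposition 2 (Label Lower Bound).** *Under the hypotheses of Theorem 1(b), every estimator $\hat C$ has*
$$\Pr(|\hat C-\mathrm{CE}|>c_1\varepsilon)\ge3\delta$$
*for some $P$ under which $X$ is uniform on $[0,1]^d$. Here $c_1>0$ depends only on $d$. The same holds for any law of $W$, independent of the data, with $\Pr(\|W-w\|_\infty\le h)\ge2^{-d}$.*

These distributions lie in $\mathcal P(d,2^d)$, and the Gaussian law of $W$ satisfies the last condition. Since the law of $X$ is fixed, unlabeled data carry no information. The lemmas of this section are proved in Appendix C.

**Lemma 4 (Two Priors).** *For each integer $\ell\ge1$ there are symmetric laws $\nu_0,\nu_1$ on $[-\ell,\ell]$ with equal moments up to order $\ell$ and second moments at most $1$, whose mean absolute values satisfy $\mu_1-\mu_0\ge1/40$.*

**Random Waves.** Write $X=(T,V)\in[0,1]\times[0,1]^{d-1}$. Set
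$$b=b_0,\qquad \ell=\lceil\log n\rceil,\qquad a=\alpha\varepsilon,\qquad N=\lceil\Lambda/\varepsilon^2\rceil,$$
where the constants $\alpha\le1/20$ and $\Lambda\ge1$ are chosen below. Let $\psi$ take the Thue–Morse signs $\pm1$ on the $2^d$ equal subintervals of $[0,1)$ and vanish elsewhere. It is a $d$-fold finite difference of an indicator, so it is orthogonal to polynomials of degree less than $d$.

A *wave* has a uniform type $\sigma\in\{0,1\}$, a direction $v\sim N(0,h^2I_{d-1})$ and a shift $\vartheta\sim\mathrm{Unif}[0,1]$, all independent. Given these, its coefficients $(\xi_j)_{j\in\mathbb Z}$ are i.i.d. from $\nu_\sigma$. Its value at $X$ is
$$a\,g\Big(\frac{T+\langle v,V\rangle}{b}\Big),\qquad\text{where}\quad g(t)=\sum_j\xi_j\,\psi(t-j-\vartheta).$$
Draw independent waves $F_1,\dots,F_N$ and define
$$\Pr(Y=1\mid X)=\varphi(T)+\tfrac18\sin\big(F_1(X)+\dots+F_N(X)\big)\in[\tfrac18,\tfrac78].$$
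The sine keeps the probability in range while leaving its covariance explicit.

**Hitting a Wave.** Fix $(W,U)$ with $\|W-w\|_\infty\le h$. Put $u=(W_2,\dots,W_d)/W_1$, so that $S$ is a function of $T+\langle u,V\rangle$ and $\|u\|_\infty\le2h$. For a constant $\kappa\in(0,1)$, let $H_i$ be the event $\|v_i-u\|_1\le\kappa b$. On $H_1$, the type of the first wave nearly determines CE, but the data do not reveal it.

**Lemma 5 (One Wave Determines CE).** *With $C_d$ depending only on $d$,*
$$\mathbb E\Big[\Big|\frac{8\,\mathrm{CE}}a-\mu_{\sigma_1}\Big|\ \Big|\ H_1\Big]\le C_d\Big(\kappa+a\sqrt N+\sqrt{N(b/h)^{d-1}}+\frac{Lh}a+\sqrt b\Big).$$

**Lemma 6 (Its Type Is Hidden).** *Given $H_1$, any guess of $\sigma_1$ from the data is wrong with probability at least $3/8$.*

*Proof of Proposition 2.* By (1), the bound in Lemma 5 is at most
$$C_d\big(\kappa+\alpha\sqrt{2\Lambda}+\sqrt{2\Lambda\delta}+c/\alpha+\sqrt b\big).\tag{2}$$
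Let $p=\Pr(H_1)$. Since $\|u\|_\infty\le2h$ and $b\le h$, the ratio of $p$ to $(b/h)^{d-1}=\delta\varepsilon^2$ lies between two positive constants depending on $d$ and $\kappa$. The same therefore holds for $Np/(\Lambda\delta)$.

Choose $\kappa$ with $C_d\kappa\le1/3200$. Next choose $\Lambda$ so that $Np\ge24\cdot2^d\delta$. Then choose $\alpha$, $\delta_0$ and finally $c$ so that, for large $n$, we have $Np\le1/4$ and (2) is at most $1/1600$.

Given $H_1$, Markov's inequality gives $|8\,\mathrm{CE}/a-\mu_{\sigma_1}|\le1/200$ with probability at least $7/8$. Let $\mathcal F$ be the event $|\hat C-\mathrm{CE}|>a/1600$. If the former inequality holds and $\mathcal F$ does not occur, then $8\hat C/a$ is within $1/100$ of $\mu_{\sigma_1}$, which identifies $\sigma_1$. Lemma 6 thus gives $\Pr(\mathcal F\mid H_1)\ge1/4$. By symmetry and Bonferroni's inequality,
$$\Pr(\mathcal F)\ge\sum_i\Pr(\mathcal F\cap H_i)-\sum_{i<j}\Pr(H_i\cap H_j)\ge\frac{Np}4-\frac{(Np)^2}2\ge\frac{Np}8\ge3\cdot2^d\delta .$$
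The law of the waves does not depend on $(W,U)$. Averaging over $(W,U)$ gives failure probability at least $3\delta$, and some realization of the waves attains it. Take $c_1=\alpha/1600$. ∎

**Why Perturb at All?** Take $h=0$, $U=0$ and $M\ge n$, with the same features and link. On each cell $I\subset[0,1)$, let the label mean be $s_I+\xi_I/(4\ell)$, with the $\xi_I$ i.i.d. from $\nu_\sigma$. Then $4\ell\cdot\mathrm{CE}-\mu_\sigma\to0$ in probability.

Except with probability $n(4e/\ell)^\ell\to0$, each cell contains at most $\ell$ labeled examples. Its likelihood is then a polynomial of degree at most $\ell$ in $\xi_I$, whose mean does not depend on $\sigma$. The gap is therefore at least of order $1/\log n$.

## 6 How Many Inputs Are Needed

The second lower bound applies to any deterministic classifier, including one chosen after seeing the data.

**Proposition 3 (Input Lower Bound).** *Suppose that a procedure sees $t$ labeled examples and returns a deterministic classifier $f$ and a number $\overline C$, with $\Pr(\mathrm{CE}(f)\le\overline C)\ge1-\delta$ for every distribution. Let $P_0$ have $\Pr(Y=1\mid X)\in[\frac14,\frac34]$, and put $\mathrm{tie}(f)=P_0(f(X)=f(X'))$. Then under $P_0$, for every $\beta\ge0$,*
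$$\Pr\Big(\mathrm{tie}(f)\le\beta\ \text{ and }\ \overline C<\frac1{20\sqrt{1+8t^2\beta}}\Big)\le\delta+\frac1{16}+400\beta+\frac{50}{t^2}.$$

*Proof.* Draw $R=8t^2$ examples from $P_0$ and let $\tilde P$ be their empirical distribution. The procedure is valid for $\tilde P$. Sampling $t$ of the $R$ examples with and without replacement differ by at most $t^2/(2R)=1/16$ in total variation. So if we run the procedure on the first $t$ examples, which are i.i.d. from $P_0$, then with probability at least $1-\delta-1/16$,
$$\overline C\ge\tilde C:=\frac1R\sum_s\Big|\sum_{i:f(X_i)=s}(Y_i-s)\Big| .$$
Condition on the first $t$ examples and on $f$, and assume $\mathrm{tie}(f)\le\beta$. Changing one unseen example changes $\tilde C$ by at most $2/R$. The Efron–Stein inequality gives $\operatorname{Var}\tilde C\le1/R$.

To bound the mean, condition also on the inputs, and let $R_s$ count the unseen inputs with score $s$. Resample their labels, and let $B_s$ count those that change. Then $B_s\le R_s$ and $\mathbb EB_s\ge3R_s/8$. When $R_s>0$, symmetrization and Khintchine's inequality show that the absolute value indexed by $s$ has mean at least
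$$\frac{\mathbb E\sqrt{B_s}}{2\sqrt2}\ge\frac{\mathbb EB_s}{2\sqrt{2R_s}}\ge\frac{\sqrt{R_s}}8 .$$
Now $\sum_s\sqrt{R_s}=\sum_{i>t}R_{f(X_i)}^{-1/2}$ and $\mathbb ER_{f(X_i)}\le1+R\beta$. Since $R-t\ge7R/8$, Jensen's inequality gives $\mathbb E\tilde C\ge\frac1{10}(1+R\beta)^{-1/2}$. By Chebyshev's inequality, $\tilde C$ falls below half of this value with probability at most $400(1+R\beta)/R=400\beta+50/t^2$. ∎

Taking $\beta=0$ shows that finite precision is essential in Theorem 1.

*Proof of Theorem 1(b).* A certificate with gap $g$ estimates CE within $g$ with probability at least $1-2\delta$. Proposition 2 gives $g\ge c_1\varepsilon$.

Next let $X$ be uniform on $[0,1]^d$ and $\Pr(Y=1\mid X)=\varphi(T)$. With probability at least $0.9$ we have $\|G\|_1\le8d$. In that case $W_1\ge1/2$ and no logit overflows, so scores tie with probability at most $2\tau=8/M$. Also $\mathrm{CE}\le L(8dh+\tau)\le9dc\varepsilon$.

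Proposition 3 with $t=n+m\le2m$ and $\beta=8/M$ now gives $g\ge c_2\min\{1,\sqrt M/m\}-9dc\varepsilon$ for an absolute constant $c_2>0$, provided $\delta_0\le1/4$. A convex combination of the two bounds on $g$ proves the claim. ∎

## 7 Related Work

**Fresh Perturbations.** The closest work is Ciosek et al. (2026a), who proposed perturbing a classifier in order to certify it. The sequel (2026b) proves the rate $O_h(\log^{3/2}n/\sqrt n)$ for the same noise. Błasiok and Nakkiran (2024) and Chidambaram et al. (2024) estimate smoothed errors similar to $\mathrm{CE}_b$. These results concern a randomized classifier or a modified metric. Ours concern the exact error of a deterministic classifier.

**Bucketing and Derandomization.** Bucketing gives a certifiable deterministic classifier by keeping few score values (Kumar et al., 2019). Cotter et al. (2019) and Noarov and Roth (2026) derandomize predictors by fixing random seeds. We treat the regime $M\ge n$, where score values outnumber labels. Chatterjee and Barber (2026) give an estimable proxy for the squared calibration error, whose finite-sample accuracy guarantee assumes bounded variation.

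**Projections and Hashing.** Lemma 1 adapts the Fourier proof that typical projections of a spread-out measure are regular (Kaufman, 1968; Peres and Schlag, 2000). Its contribution from exact collisions, $M\Pr(X=X')$, has the form of the leftover hash lemma (Impagliazzo et al., 1989).

**Non-Smooth Functionals.** Trigonometric approximation of $|x|$ and priors with matched moments go back to Lepski et al. (1999); see also Cai and Low (2011). Han et al. (2020) prove the rate $(n\log n)^{-s/(2s+1)}$ for $L_1$ norms over Besov balls, which agrees with our label term at $s=(d-1)/2$. Their adversary chooses the one-dimensional function directly. Ours must commit to one bounded label function before the direction is known, which is why Lemma 5 is needed.

**Impossibility Results.** Proposition 3 uses the resampling argument of Barber (2020). Lee and Barber (2021) found a related square-root threshold for distribution-free regression on discrete features.

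## 8 Practical Advice

> If the deployed classifier must be deterministic, first compute the collision energy on unlabeled inputs. It gives the width of the certificate before any label is collected. Then perturb the weights once. Redrawing them until the bound looks good is not covered by the guarantee.

## 9 Conclusions

A single draw of weight noise suffices for a distribution-free calibration certificate at finite precision. For small perturbations, the price is a label exponent of $\frac12-\frac1{2d}$, a factor $\delta^{-1/(2d)}$ for confidence, and a number of inputs proportional to $\sqrt M$. None of the three can be avoided.

## 10 Limitations

We do not determine the optimal gap for a fixed link when $Lh$ is much larger than $\varepsilon$. The dependence of the input term on $\delta$ is not matched. We treat binary labels and a uniform logit grid. The constants are not optimized, and we report no experiments.

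## A The Collision Energy

### A.1 Proof of Lemma 1

Let $g=1_{[0,\tau)}-K_b*1_{[0,\tau)}$. For $y\in\{0,1\}$, put
$$R_y(t)=\mathbb E\big[1\{Y=y\}\,g(\langle W,X\rangle+t)\mid W\big],\qquad \chi_y(\omega)=\mathbb E\big[1\{Y=y\}\,e^{i\omega\langle W,X\rangle}\mid W\big].$$
Since $|y-s_I|\le1$, Cauchy–Schwarz over the $M$ bounded cells gives
$$(\mathrm{CE}-\mathrm{CE}_b)^2\le2M\sum_y\sum_{j\in\mathbb Z}R_y(U-j\tau)^2 .$$
Averaging over $U$ turns the inner sum into $\tau^{-1}\int R_y^2$. The vanishing moments of $K$ give $|\hat g(\omega)|^2\le C\tau^2\Phi(\omega)$, where
$$\Phi(\omega)=\min\{1,(\tau\omega)^{-2}\}\,\min\{1,(b\omega)^{2k}\}.$$
By Plancherel's theorem and $M\tau=4$,
$$\mathbb E(\mathrm{CE}-\mathrm{CE}_b)^2\le C\sum_y\int\Phi(\omega)\,\mathbb E|\chi_y(\omega)|^2\,d\omega .\tag{3}$$
We dominate $\Phi$ by Gaussian weights:
$$\Phi(\omega)\le C\int_0^b(t\omega)^{2k}e^{-t^2\omega^2/2}\min\{1,t/\tau\}^2\,\frac{dt}t .\tag{4}$$
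To check this, restrict the integral to $[t_0/2,t_0]$ with $t_0=\min\{b,1/|\omega|\}$, and use $b\ge\tau$.

Now write $|\chi_y|^2$ as an expectation over two independent examples. Given their features $x,x'$, put $z=\langle w,x-x'\rangle$ and $s^2=t^2+h^2\|x-x'\|^2$. After averaging over $W$, the integral in $\omega$ has modulus
$$\Big|\int(t\omega)^{2k}e^{i\omega z-s^2\omega^2/2}\,d\omega\Big|=\sqrt{2\pi}\,\frac{t^{2k}}{s^{2k+1}}\,|\mathrm{He}_{2k}(z/s)|\,e^{-z^2/(2s^2)}\le\frac{Ct^{2k}}{(t^2+\rho^2)^{k+1/2}} .$$
Here $\mathrm{He}_{2k}$ is the Hermite polynomial, and we used $s^2+z^2=t^2+\rho^2$. By (3) and (4), it remains to show that
$$\int_0^b\frac{\min\{1,t/\tau\}^2\,t^{2k-1}}{(t^2+\rho^2)^{k+1/2}}\,dt\le C\,\Gamma_b(x,x').$$
The integral is at most each of $2/\tau$, $C/\rho$ and $b^{2k}/\rho^{2k+1}$. The first two bounds suffice when $\rho\le b$, and the third suffices when $\rho>b$. ∎

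### A.2 Proof of Lemma 2

The kernel $\Gamma_b$ is a completely monotone function of $\rho^2$, and hence a mixture of the kernels $e^{-\lambda\rho^2}$. It is therefore positive semidefinite. Also $0\le\Gamma_b\le1/\tau$.

Write $\mathcal E=\mathcal E(b)$. Cauchy–Schwarz in the associated Hilbert space gives $\mathbb E\,\Gamma_b(x,X')\le\sqrt{\mathcal E/\tau}$ for each $x$. By the variance formula for U-statistics, each group average has variance at most
$$\frac4q\,\mathbb E\big[(\mathbb E[\Gamma_b\mid X])^2\big]+\frac4{q^2}\,\mathbb E\,\Gamma_b^2\le\frac{4\mathcal E^{3/2}}{q\sqrt\tau}+\frac{4\mathcal E}{q^2\tau}.$$
If $\mathcal E\ge10^4/(\tau q^2)$, this is at most $\mathcal E^2/16$, so the average is at most $\mathcal E/2$ with probability at most $1/4$. In all cases, Markov's inequality shows that it exceeds $4\mathcal E$ with probability at most $1/4$. By Hoeffding's inequality, each of these events occurs for the median with probability at most $e^{-B/8}\le\delta/4$. ∎

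## B Estimating the Smoothed Error

We prove Lemma 3, conditioning on $(W,U)$ throughout.

**Blocks.** Split $[-2,2)$ into $4/b$ blocks of length $b$. For a block $J$, let $J^+$ be its union with the two adjacent intervals of length $b$. Put $\gamma=\|K\|_\infty\tau/b$. For a cell $I\subset J$, define
$$f_I(z,y)=\gamma^{-1}(y-s_I)(K_b*1_I)(z),$$
so that $|f_I|\le1_{J^+}$. The bounded cells contribute $\gamma\sum_I|\mathbb Ef_I|$ to $\mathrm{CE}_b$.

Let $\bar p_J$ be $b$ plus twice the frequency of $J^+$ among the first $\lfloor n/2\rfloor$ examples. Then $\sum_J\bar p_J\le10$. By Chernoff's bound, $\Pr(Z\in J^+)\le\bar p_J$ for all $J$, except with probability $(4/b)e^{-\lfloor n/2\rfloor b/8}=o(\delta)$. Condition on a first half for which this holds.

**The Estimator.** Let $\lambda=n/4$ and use a Poisson$(\lambda)$ number of further examples. We analyze this as if the supply were unlimited, since the second half runs out with exponentially small probability. With the product taken over these examples, define
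$$\Pi_I(\omega)=\prod_j\big(1+i\omega f_I(Z_j,Y_j)\big),\qquad \Omega_J^2=\frac{\log n}{4k\lambda\bar p_J},\qquad T_I=\frac{2\gamma}{\pi\lambda}\int_0^{\Omega_J}\frac{1-\operatorname{Re}\Pi_I(\omega)}{\omega^2}\,d\omega .$$
The estimator $\hat C_b$ is $\sum_IT_I$ plus the absolute empirical means of $(Y-s_I)1_I(Z)$ for the two overflow cells.

**Bias.** Put $\mu=\lambda\mathbb Ef_I$ and $v=\lambda\mathbb Ef_I^2$. Both $|\mu|$ and $v$ are at most $\lambda\bar p_J$. The Poisson generating function gives
$$\mathbb E\Pi_I=e^{i\omega\mu},\qquad\mathbb E|\Pi_I|^2=e^{\omega^2v},\qquad\mathbb E\Pi_I^2=e^{2i\omega\mu-\omega^2v}.\tag{5}$$
Since $|\mu|=\frac2\pi\int_0^\infty(1-\cos\omega\mu)\,\omega^{-2}d\omega$, the bias of $T_I$ for $\gamma|\mathbb Ef_I|$ is at most $4\gamma/(\pi\lambda\Omega_J)$ in modulus. A block has $b/\tau$ cells. By Cauchy–Schwarz, the total bias is at most
$$C\sum_J\sqrt{\frac{\bar p_J}{n\log n}}\le\frac C{\sqrt{nb\log n}} .$$

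**Variance.** With $x=\omega^2v$, equation (5) gives
$$\operatorname{Var}(\operatorname{Re}\Pi_I)=\cosh x-1+(1-e^{-x})\sin^2(\omega\mu)\le x^2e^x+x\sin^2(\omega\mu).$$
On $[0,\Omega_J]$ we have $e^{x/2}\le n^{1/(8k)}$. By Minkowski's inequality, the integral defining $T_I$ has standard deviation at most
$$v\,\Omega_J\,n^{1/(8k)}+\sqrt v\int_0^{\Omega_J}\min\{|\mu|,1/\omega\}\,d\omega\le C\sqrt{\lambda\bar p_J}\;n^{1/(8k)}\log n .$$
Hence $\sum_{I\subset J}T_I$ has variance at most $C\bar p_J\,n^{-1+1/(4k)}\log^2n$.

Blocks whose indices agree modulo 3 have disjoint sets $J^+$, so under Poisson sampling their sums are independent. The total variance is therefore at most $Cn^{-1+1/(4k)}\log^2n$. Each overflow term has mean squared error at most $1/n$.

Since $b\le n^{-1/k}$, Chebyshev's inequality shows that a deviation of $(nb\log n)^{-1/2}$ has probability at most $Cn^{-3/(4k)}\log^3n=o(\delta)$. ∎

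## C Auxiliary Lemmas for the Label Lower Bound

### C.1 Proof of Lemma 4

Consider the Jackson kernel
$$J(\theta)=\frac3{\ell(2\ell^2+1)}\Big(\frac{\sin(\ell\theta/2)}{\sin(\theta/2)}\Big)^4 .$$
It is a trigonometric polynomial of degree $2\ell-2$ with nonnegative Fourier coefficients. Its constant term is $1$, and $J(0)\ge\ell$.

Use the nodes $\theta_j=(2j+\sigma)\pi/(3\ell)$ for $0\le j<3\ell$. The average of $e^{ir\theta}$ over these nodes is $(-1)^{\sigma r/(3\ell)}$ if $3\ell$ divides $r$, and is zero otherwise. So the numbers $J(\theta_j)/(3\ell)$ sum to one. Choose $\theta_j$ with these probabilities, and let $\nu_\sigma$ be the law of $\pm\ell\sin(\theta_j/2)$ with an independent fair sign.

Odd moments vanish. For $r\le\ell$, the polynomial $J(\theta)\sin^{2r}(\theta/2)$ has degree below $3\ell$, so the moment of order $2r$ does not depend on $\sigma$. The constant term of $\sin^2(\ell\theta/2)/\sin^2(\theta/2)$ is $\ell$, and $\sin^4x=\sin^2x-\frac14\sin^22x$. The second moment is therefore $3\ell^2/(4\ell^2+2)\le1$.

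Finally,
$$|\sin(\theta/2)|=\frac2\pi\sum_{r\in\mathbb Z}\frac{e^{ir\theta}}{1-4r^2}.$$
So the Fourier coefficients $c_r$ of $J(\theta)|\sin(\theta/2)|$ are negative for $|r|\ge3\ell$, and $-c_{\pm3\ell}\ge\frac2\pi J(0)/(100\ell^2)$. It follows that
$$\mu_1-\mu_0=-2\ell\sum_{r\text{ odd}}c_{3\ell r}\ge\frac8{100\pi}>\frac1{40}.\qquad∎$$

### C.2 Proof of Lemma 5

Condition on a value of $v_1$ for which $H_1$ holds. Let $\|\cdot\|$ be the $L_1$ norm over $X$, and let $Q$ be conditional expectation given $S$, which contracts this norm.

No logit overflows, so $\zeta=([Z]-U)/W_1$ is a function of $S$ that lies within $2\tau$ of $T+\langle u,V\rangle$. Put $\tilde F=a\,g_1(\zeta/b)$ and $F'=F_2+\dots+F_N$. Define $R$ by $\sin(F_1+F')=F_1+\sin F'+R$. Since $Q\tilde F=\tilde F$,
$$\big|8\,\mathrm{CE}-\|\tilde F\|\big|\le8\|\varphi(T)-S\|+\|F_1-\tilde F\|+\|R\|+\|Q\sin F'\|.\tag{6}$$

**The Main Term.** We have $\|\tilde F\|=a\sum_jp_j|\xi_j|$, where $p_j$ is the probability over $X$ that $\zeta/b-\vartheta_1\in[j,j+1)$. These weights sum to one, and $p_j\le b+4\tau\le2b$. Hence $\mathbb E\big|\|\tilde F\|-a\mu_{\sigma_1}\big|\le a\sqrt{2b}$.

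**The Link.** We have $|\varphi(T)-S|\le L(dh+\tau)\le(d+1)Lh$.

**The Misalignment.** The arguments of $g_1$ in $F_1$ and $\tilde F$ differ by at most $\kappa+2\tau/b\le2\kappa$. The jumps of $g_1$ lie in $\vartheta_1+2^{-d}\mathbb Z$, and this set meets the interval between the two arguments with probability at most $2^{d+1}\kappa$. Since $\mathbb E|\xi_j|\le1$, we get $\mathbb E\|F_1-\tilde F\|\le2^{d+2}\kappa a$.

**The Nonlinearity.** The inequality $|1-\cos x|\le|x|$ gives $|R|\le|F_1|(|F'|+|F_1|)$. The waves are independent and centered, with second moment at most $a^2$. So $\mathbb E\|R\|\le2a^2\sqrt N$.

**The Other Waves.** Fix $x=(T,V)$ and $x'=(T',V')$. Let $\Psi(t)=\int\psi(z)\psi(z+t)\,dz$. Given the type, the coefficients of a wave are independent and symmetric, and $\psi=\pm1$ on its support. Averaging over the coefficients and the shift gives
$$\mathbb E[\sin F_2(x)\sin F_2(x')]=\mathbb E\sin^2(a\xi)\cdot\mathbb E\,\Psi\Big(\frac{T-T'+\langle v_2,V-V'\rangle}b\Big).$$
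The argument of $\Psi$ is Gaussian with standard deviation $s=h\|V-V'\|_2/b$. The function $\Psi$ is bounded by 1, supported in $[-1,1]$ and orthogonal to polynomials of degree less than $d$. Taylor expansion of the Gaussian density gives $|\mathbb E\Psi|\le C_d\min\{1,s^{-d-1}\}$.

By symmetry, the numbers $\chi_\pm=\mathbb Ee^{i(F_2(x)\pm F_2(x'))}$ are real. Moreover, $(\chi_--\chi_+)/2$ is the expectation just computed. Therefore
$$\big|\mathbb E[\sin F'(x)\sin F'(x')]\big|=\tfrac12\big|\chi_-^{N-1}-\chi_+^{N-1}\big|\le\tfrac N2|\chi_--\chi_+|\le C_dNa^2\min\{1,s^{-d-1}\}.\tag{7}$$
Because $S$ is a function of $T+\langle u,V\rangle$,
$$\|Q\sin F'\|\le\int\Big|\int_{[0,1]^{d-1}}\sin F'(z-\langle u,V\rangle,V)\;1\{0\le z-\langle u,V\rangle\le1\}\,dV\Big|\,dz .$$
Integrating (7) over $V$ and $V'$ bounds the second moment of the inner integral by $C_dNa^2(b/h)^{d-1}$. The variable $z$ ranges over an interval of length at most 2. Hence $\mathbb E\|Q\sin F'\|\le C_d\,a\sqrt{N(b/h)^{d-1}}$.

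Combining these five bounds with (6) proves the lemma. ∎

### C.3 Proof of Lemma 6

Reveal all inputs, the waves $F_2,\dots,F_N$, and $v_1,\vartheta_1$. These are independent of $\sigma_1$. The coefficient $\xi_j$ of the first wave affects only the slab on which $(T+\langle v_1,V\rangle)/b-\vartheta_1\in[j,j+1)$.

Each slab has probability at most $b$, and on $H_1$ at most $n$ slabs meet the cube. By Chernoff's bound and (1), with probability $1-o(1)$ every slab contains at most $2nb$ labeled examples. Given $\sigma_1$, the labels in different slabs are independent.

Fix a slab. Its labels have success probabilities
$$p_i(z)=\varphi(T_i)+\tfrac18\sin(F'(X_i)\pm z)\quad\text{at }z=a\xi_j,$$
where the signs are known. The likelihood ratio $\mathcal L_z$ relative to $z=0$ is an entire function of $z$. For complex $|z|\le1$ we have $|p_i(z)-p_i(0)|\le|z|/5$. Also $p_i(0)(1-p_i(0))\ge7/64$. Hence
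$$\mathbb E_0|\mathcal L_z|^2=\prod_i\Big(1+\frac{|p_i(z)-p_i(0)|^2}{p_i(0)(1-p_i(0))}\Big)\le e^{nb|z|^2}.$$

Take the circle of radius $r=e^2a\ell$, which is at most 1 for large $n$. Since $nba^2=\alpha^2/\log n$ and $\alpha\le1/20$, we have $nbr^2\le\ell$. By Cauchy's estimate, the Taylor coefficient of $\mathcal L_z$ of order $t$ has $L_2$ norm at most $e^{\ell/2}r^{-t}$.

When we subtract the mixtures over $\nu_0$ and $\nu_1$, the terms of order at most $\ell$ cancel. The $L_1$ distance between the mixtures is therefore at most
$$2e^{\ell/2}\sum_{t>\ell}(a\ell/r)^t\le e^{-3\ell/2}\le n^{-3/2}.$$
Summing over slabs, the laws of the data under the two types are within $o(1)$ in total variation. Every guess is thus wrong with probability at least $\frac12-o(1)\ge\frac38$. ∎
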